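# What Parameter Continuation Can Guarantee in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which stationary points of a smooth optimization problem can be guaranteed by a bounded number of stages of parameter continuation. The analysis covers adaptive and randomized strategies built from equations in finitely many derivatives of the data at the current point, with unlimited branch switching. On a known, compact, connected feasible set of dimension at least two, any set of nondegenerate interior stationary points whose signs sum to zero can be hidden from any such strategy by a change of coordinates in the objective. It follows that the number of Karush–Kuhn–Tucker points that can be guaranteed is exactly the absolute value of the Euler characteristic of the feasible set. A local minimizer cannot be guaranteed, even when it is unique. If the constraints are known only along the computed branches, then in dimension at least three no Karush–Kuhn–Tucker point can be guaranteed, even when there is only one and the feasible set is diffeomorphic to a ball.

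**Key words.** constrained optimization, successive continuation, probability-one homotopy, Euler characteristic, holonomic approximation

**AMS subject classifications.** 65H20, 90C30, 90C60, 58E05, 58A20

## 1. Introduction

Parameter continuation replaces the search for a good initial guess by the tracing of solution branches. Kernévez and Doedel [15] used this idea to approach constrained optima through a sequence of runs, each started where the last one ended. Li and Dankowicz [16] extended the method to inequality constraints; see also [1]. On a constraint manifold of dimension $d$, their algorithm calls for $d+1$ runs. They point out that a run need not reach its target, and they leave open how to choose the initial point, the order of the runs, and the branches. This raises a basic question. Can better choices, or a different family of continuation problems altogether, guarantee an optimum in a bounded number of runs?

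The classical guarantees for homotopy methods come from degree theory. Chow, Mallet-Paret, and Yorke [6] and Alexander and Yorke [2] showed how to turn topological existence proofs into paths that can be followed. Versions for nonlinear programming rely on convexity or on geometric hypotheses such as the normal cone condition [11, 22].

Optimization problems, however, have more solutions than the degree predicts. Compactness supplies a minimizer, and Morse theory supplies saddles. Methods aimed at such points include Branin's trajectories [4], Diener's trajectory nets [7], path following with jumps [13], and index-resolved homotopies [5]. These either carry no general guarantee or allow the number of curves to depend on the objective.

The familiar negative results do not settle the question. A counterexample to one homotopy says nothing about the next. Oracle lower bounds [19] count evaluations, whereas one run returns an entire curve and may end at an exact solution. Hiding an additional deep well [21] obstructs global optimization, but does not prevent a method from finding a local minimizer.

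The purpose of this paper is to prove a converse to the principle of [6]: in a bounded number of stages, continuation guarantees the interior stationary points forced by the degree, and no others. We obtain an exact formula for every nondegenerate objective with only interior stationary points, considered up to changes of coordinates. For a tilted Mexican hat on a disc, for example, the only stationary point that can be guaranteed is the local maximum. When the constraints are also unknown, even the guarantee from the degree is lost.

The proof encloses the points to be hidden by a wall on which the continuation equations have no solution. The wall is built by a variant of holonomic approximation [9]. We correct one pure derivative at a time, following Gromov [12], and keep global control of lower-order derivatives, as Álvarez-Gavela does in [3]. Moser's method [18] turns these corrections into a change of coordinates. A resisting-oracle argument in the manner of [19] then nests one wall for each stage. These techniques are known, and the positive half of our formula is classical in substance. To our knowledge, the exclusion theorem and its consequences are new.

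The paper is organized as follows. Section 2 defines the class of strategies, and Section 3 builds a wall in a planar example. Section 4 proves the exclusion theorem, using lemmas established in Appendix A. Section 5 derives the consequences for optimization, and Section 6 discusses their scope.

## 2. Problem statement

Let $M$ be a smooth $n$-dimensional manifold without boundary. The unknown *data* form a smooth map $P:M\to\mathbb R^q$ with $1\le q<n$. In the main application, $M$ is the solution manifold of the equality constraints and $P$ is the objective. The equality constraints may themselves be posed in a Banach space.

Fix $r\ge1$. Let $\pi:J\to M$ be the bundle of derivatives of orders $1,\dots,r$ of maps $M\to\mathbb R^q$. In a chart, the data define the section
$$
jP(x)=\big(x,(\partial^\alpha P(x))_{1\le|\alpha|\le r}\big).
$$
We call a subset of a manifold *thin* if it is closed and has Lebesgue measure zero in every chart.

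A *stage* is a pair $(S,A)$ of thin sets $S\subset J$ and $A\subset M$. The set $S$ represents the continuation equations after all auxiliary unknowns have been eliminated, and $A$ contains any new starting points. A sequence of stages produces *visited sets* $V_i$. Here $V_0=\emptyset$, and $V_i$ is the union of $V_{i-1}\cup A_i$ with all connected components of
$$
\{x\in M: jP(x)\in S_i\} \tag{2.1}
$$
that meet $V_{i-1}\cup A_i$. Thus one stage follows all connected branches in all directions, through all folds and singular points.

A *strategy* consists of a fixed finite number $N$ of stages. It chooses $(S_i,A_i)$ as an arbitrary function of $V_1,\dots,V_{i-1}$, the germ of $P$ along $V_{i-1}$, and a point $\omega$ of a complete probability space. For each $P$, we require the sets $\{(\omega,z):z\in S_i\}$ and $\{(\omega,x):x\in A_i\}$ to be measurable. The strategy *finds* the points of $V_N$. A guess or a Newton iterate counts as a stage with a one-point set $A$.

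To see what this covers, consider a run that traces $n+k-1$ equations
$$
H(x,P(x),jP(x),w)=0
$$
in $x$ and auxiliary unknowns $w\in\mathbb R^k$, such as multipliers and homotopy parameters. Suppose that only $q'$ of the components of $P(x)$ enter. Regard values and derivatives as independent variables. If the equations are independent, their zero set has dimension
$$
\dim J+q'+1-n .
$$
For $n\ge q'+2$, the closure of its projection to $J$ is therefore thin in each of two standard situations:

- The equations are semialgebraic, since projection and closure do not raise dimension.
- The map $H$ is $C^1$ with regular value $0$, and $w$ and the values of $P$ are confined to a compact computational domain. The projection is then closed and null.

For an unknown objective, this includes all such runs when $n\ge3$. When $n=2$, it includes those that use the value of the objective only to monitor it. The remaining planar runs are treated in Section 5.4. A finite union of thin sets is thin, so a single stage may combine finitely many different systems.

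## 3. Motivating example

The function $f(x,y)=x^3/3-x+y^2/2$ has a local minimizer at $(1,0)$ and a saddle at $(-1,0)$. Start successive continuation at a point with $y_0\ge5$, holding $y$ fixed. The first run detects folds at $x=\pm1$, and the second changes only the multipliers. The third releases $y$ and follows $\partial_xf=0$ to one of the two stationary points.

We now interrupt the third run. Let $I_0,I_1$ be disjoint closed arcs of $\mathbb R/\mathbb Z$ with nonempty interiors. Choose smooth $1$-periodic functions $s_0,s_1,c$ and a smooth function $\theta:\mathbb R\to[0,1]$ such that
$$
s_j'=1\text{ off }I_j,\qquad |c|\le1,\quad c|_{I_0}=1,\quad c|_{I_1}=-1,\qquad \theta(-1)=1,\quad\theta(1)=0. \tag{3.1}
$$
Let $a\ge0$ be smooth, compactly supported in $\{1<y<5\}$, and equal to $2$ on $[-2,2]\times[2,4]$. Set
$$
v=h\,a(x,y)\big[\theta(y-3)s_0(x/h)+(1-\theta(y-3))s_1(x/h)\big].
$$
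Both $v$ and $\partial_yv$ are $O(h)$. For small $h>0$, the functions $f+v$ and $f$ therefore have the same stationary points.

Consider the curve $y=3+c(x/h)$. Wherever $s_j'(x/h)\ne1$ on this curve, the coefficient of $s_j$ vanishes. Along the whole curve, then,
$$
\partial_x(f+v)=x^2-1+a+O(h)\ge1-O(h)>0 .
$$
No branch of $\partial_x(f+v)=0$ crosses this wall, and neither stationary point is found.

Here the two hidden points have opposite signs, so the degree does not forbid a wall. We show next that the same can be done against every strategy.

## 4. Exclusion of continuation paths

A *ball* is a smoothly embedded closed $n$-ball in $M$. We call a ball $B$ *neutral* for $P$ if $DP|_{\partial B}$ extends to a continuous field of surjective linear maps $T_xM\to\mathbb R^q$ over $B$. Neutrality is invariant under changes of coordinates, and it passes to slightly smaller concentric balls.

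We use three standard facts, valid for $n\ge2$.

- **(T1)** In a connected $n$-manifold, compactly supported diffeomorphisms map any ball onto any other, and any finite set onto any other of the same size [14].
- **(T2)** A nonvanishing vector field on the boundary of a ball extends over the ball without zeros if and only if it has degree zero. This is Hopf's theorem [14].
- **(T3)** Near a regular point of a function, an arbitrarily $C^0$-small local perturbation creates exactly two critical points, nondegenerate and of indices $1$ and $2$. This follows by rescaling [17, Lemma 8.2].

**Theorem 4.1.** *Let $B$ be a neutral ball for $P$, and let $K\subset\operatorname{int}B$ be compact. For every strategy and every $\varepsilon>0$, there is a diffeomorphism $\varphi$, supported in $\operatorname{int}B$, such that on the data $P\circ\varphi$,*
$$
\operatorname{Prob}\big(V_N\cap\varphi^{-1}(K)\ne\emptyset\big)<\varepsilon .
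$$
*If $N=1$, the same inequality holds for all data sufficiently $C^r$-close to $P\circ\varphi$ on $B$.*

*Proof.* Identify $B$ with the closed unit ball of $\mathbb R^n$. For $i=0,\dots,N$, we construct a diffeomorphism $\varphi_i$ supported in $\operatorname{int}B$, a round ball $B_i\subset B$, and an event $E_i$. Writing $P_i=P\circ\varphi_i$, we require the following.

1. The ball $B_i$ is neutral for $P_i$, and its interior contains $\varphi_i^{-1}(K)$.
2. The event $E_i$ has probability at least $1-i\varepsilon/(N+1)$.
3. On $E_i$, all data that agree with $P_i$ outside $B_i$ produce the same sets $V_1,\dots,V_i$, and $V_i\cap B_i=\emptyset$.

For $i=0$, take the identity, the ball $B$, and the sure event. Suppose the construction is complete for some $i<N$. Let $(S,A)$ be the random stage that the strategy chooses next on the data $P_i$.

*Choice of a location.* The set $S\cup\pi^{-1}(A)$ is thin for every $\omega$. By Fubini's theorem, almost every point of $J$ lies outside it with probability one. Choose such a point $(y,\beta)$, with $y\in\operatorname{int}B_i$ and with the first-order part of $\beta$ surjective.

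Since thin sets are closed, there is a $\delta>0$ such that the ball $\Delta=\{|x-y|\le\delta\}$ lies in $\operatorname{int}B_i$ and, with probability at least $1-\varepsilon/(N+1)$,
$$
A\cap\Delta=\emptyset,\qquad S\cap\{(x,\xi):x\in\Delta,\ |\xi-\beta|\le\delta\}=\emptyset . \tag{4.1}
$$
Let $E_{i+1}$ be the intersection of this event with $E_i$. Property 2 follows.

*Construction of a wall.* Shrink $B_i$ slightly to a neutral ball $B'$ whose interior contains $\varphi_i^{-1}(K)$. By (T1), some diffeomorphism $\zeta$ supported in $\operatorname{int}B_i$ maps $\Delta$ onto $B'$. Then $\Delta$ is neutral for $P_i\circ\zeta$.

Choose a slightly smaller concentric ball $B_{i+1}\subset\Delta$ whose interior contains $\zeta^{-1}\varphi_i^{-1}(K)$, and such that $D(P_i\circ\zeta)$ is surjective on the closure of the shell
$$
\Omega=\operatorname{int}\Delta\setminus B_{i+1}.
$$
This closure deformation retracts onto $\partial\Delta$. By neutrality, $D(P_i\circ\zeta)$ is null-homotopic on $\overline\Omega$ as a map into the surjective matrices.

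Lemma A.3 now gives a diffeomorphism $\psi$ supported in $\Omega$ and a smooth function $\gamma$ that is negative on $B_{i+1}$ and positive on $\partial\Delta$. With $\varphi_{i+1}=\varphi_i\circ\zeta\circ\psi$, they satisfy
$$
\big|(\partial^\alpha P_{i+1}(x))_\alpha-\beta\big|<\delta\quad\text{on }\Gamma:=\{x\in\Delta:\gamma(x)=0\}\subset\Omega. \tag{4.2}
$$
Property 1 holds because $\psi$ is the identity near $B_{i+1}$.

*Exclusion.* The complement of $\Gamma$ in $M$ is the disjoint union of the open sets
$$
O^-=\{x\in\Delta:\gamma(x)<0\},\qquad O^+=(M\setminus\Delta)\cup\{x\in\Delta:\gamma(x)>0\},
$$
and $B_{i+1}\subset O^-$. Let $\omega\in E_{i+1}$, and let $P'$ agree with $P_{i+1}$ outside $B_{i+1}$. Then $P'$ agrees with $P_i$ on the open set $M\setminus B_i$. By property 3, it produces the same first $i$ visited sets and has the same germ along $V_i$. The strategy therefore chooses the same stage $(S,A)$.

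By (4.1) and (4.2), the solution set $\{x:jP'(x)\in S\}$ misses $\Gamma$. Moreover, $V_i\cup A\subset M\setminus\Delta\subset O^+$. Every component of the solution set that meets $V_i\cup A$ consequently lies in $O^+$. It is thus a component of the part of the solution set in $O^+$, and this part does not depend on $P'$. This proves property 3.

Take $\varphi=\varphi_N$. If $N=1$, the stage does not depend on the data. The strict inequality (4.2) on the compact set $\Gamma$ persists under $C^r$-small perturbations, which proves the last assertion. ∎

We add two comments.

- *Prior knowledge.* The strategy may be designed with full knowledge of $P$ and $B$. It then knows the data outside $B$, and all of their coordinate-independent properties.
- *Approximate solutions.* With probability greater than $1-\varepsilon$, the values at all visited points belong to $P(M\setminus K)$. If $K$ contains a sublevel set of the objective, the strategy fails to approximate the optimal value as well.

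## 5. Applications

### 5.1. Known constraints

Let $n\ge2$, and let the feasible set
$$
X=\{x\in M:g_1(x)\le0,\dots,g_m(x)\le0\}
$$
be nonempty, compact, and connected. The case $m=0$ is allowed. Assume that the differentials of the active constraints are linearly independent at each point of $X$. The data consist of the objective $f$ alone.

A Karush–Kuhn–Tucker (KKT) point is *nondegenerate* if its active multipliers are positive and it is a nondegenerate critical point of $f$ on the face of $X$ through it. Its *index* is its Morse index on that face, and its *sign* is $(-1)^{\text{index}}$. We call $f$ *regular* if all its KKT points are nondegenerate. They are then finite in number. Write $\chi$ for the Euler characteristic of $X$.

Let $T$ be a set of KKT points of $f$. We say that $k$ points of $T$ *can be guaranteed* if some strategy finds at least $k$ points of $\varphi^{-1}(T)$ on $f\circ\varphi$, with probability bounded away from zero over all diffeomorphisms $\varphi$ supported in $\operatorname{int}X$.

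**Theorem 5.1.**

*(a) There is a single deterministic stage, depending only on $X$, such that for every regular objective the points it finds include a set of KKT points whose signs sum to $\chi$.*

*(b) Let $Z$ be a set of interior KKT points of a regular objective $f$ whose signs sum to zero. For every strategy and every $\varepsilon>0$, there is a diffeomorphism $\varphi$ supported in $\operatorname{int}X$ such that, on $f\circ\varphi$, the probability of finding any point of $\varphi^{-1}(Z)$ is less than $\varepsilon$.*

*(c) Let $f$ be regular with no KKT point on $\partial X$. The largest number of points of $T$ that can be guaranteed is*
$$
\max\Big\{0,\ |\chi|-\#\{\text{KKT points outside }T\text{ with sign }\operatorname{sgn}\chi\}\Big\}. \tag{5.1}
$$

*Proof.* (a) We use the classical degree argument, in a form that allows active constraints; compare [6, 20]. Fix a Morse function $f_0$ on $M$ and put $f_t=(1-t)f_0+tf$. Let $A$ be the set of KKT points of $f_0$, and let
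$$
S=\pi^{-1}(\partial X)\cup\{(x,\xi):x\in X,\ \xi_1\wedge df_0(x)=0\},
$$
where $\xi_1$ is the first-order part of $\xi$. Both sets are thin. Every KKT point of every $f_t$, $0\le t\le1$, lies in the solution set (2.1).

Embed $M$ in a Euclidean space and use the induced metric. By the constraint qualification, $X$ has positive reach, so the nearest-point map $\Pi$ onto $X$ is defined and continuous near $X$ [10]. For small $\tau>0$, the fixed points of
$$
F_t:X\to X,\qquad F_t(x)=\Pi\big(x-\tau\nabla f_t(x)\big),
$$
are exactly the KKT points of $f_t$. Each $F_t$ is homotopic to the identity, so its total fixed-point index is $\chi$ [8, Chapter VII].

Let $p$ be a KKT point of $f$, and let $Y$ be the face through $p$. Since the active multipliers are positive, $F_1$ maps a neighborhood of $p$ into $Y$. Its fixed-point index at $p$ therefore equals that of $F_1|_Y$. On $T_pY$,
$$
I-D(F_1|_Y)(p)=\tau\operatorname{Hess}(f|_Y)(p)+O(\tau^2).
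$$
For small $\tau$, this fixed-point index is the sign of $p$. In particular, the signs of all KKT points sum to $\chi$.

Let $\mathcal C=\{(x,t)\in X\times[0,1]:F_t(x)=x\}$. Let $Z'$ consist of the KKT points $p$ of $f$ for which the component of $(p,1)$ in $\mathcal C$ does not reach $t=0$. In a compact Hausdorff space, two closed sets that are joined by no component are separated by a set that is both open and closed. Hence some open and closed subset of $\mathcal C$ contains $Z'\times\{1\}$ and misses $t=0$. Its slice at $t=1$ is exactly $Z'$.

By homotopy invariance of the fixed-point index, the signs in $Z'$ sum to zero. All other KKT points of $f$ are found, and their signs sum to $\chi$.

(b) Remove the KKT points outside $Z$ from $\operatorname{int}X$. The remaining manifold is connected, so by (T1) it contains a ball $B$ with $Z\subset\operatorname{int}B$. The degree of $\nabla f$ on $\partial B$ is the sum of the signs in $Z$, which is zero. By (T2), $B$ is neutral. Apply Theorem 4.1, with $K$ a compact neighborhood of $Z$.

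(c) The stage in (a) finds at least $|\chi|$ points of sign $\operatorname{sgn}\chi$, which gives the lower bound. For the upper bound, choose $|\chi|$ KKT points of that sign, using as few points of $T$ as possible. The number of points of $T$ used is (5.1). The signs of the remaining KKT points sum to zero, and (b) hides all of them. ∎

Objectives as in (c) exist on every $X$. Indeed, choose a vector field $w$ with $dg_k(w)<0$ wherever $g_k$ is active. For large $L$, the function $f=\sum_k e^{Lg_k}$ satisfies $df(w)<0$ on $\partial X$. This excludes boundary KKT points, and it persists under a small Morse perturbation.

Let $n_0$ and $n_{\rm odd}$ count the local minimizers and the stationary points of odd index of such an objective. Formula (5.1) has three immediate consequences.

- The number of KKT points that can be guaranteed is exactly $|\chi|$. It is zero, for example, if $X$ is a product with a circle or a closed manifold of odd dimension.
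- The number of local minimizers that can be guaranteed is $\max\{0,n_0-n_{\rm odd}\}$. By (T3), every $X$ carries objectives for which this is zero.
- A specified local minimizer, such as the global one, can be guaranteed if and only if $n_{\rm odd}=0$.

For example, $(x^2+y^2-1)^2+x/10$ on the disc of radius $2$ has one minimizer, one saddle, one local maximizer, and no boundary KKT point. Only the local maximizer can be guaranteed.

### 5.2. Successive continuation

We next show that the entire algorithm of [16], with all of its choices, fits into one stage. Let $f$, $p_i$, and $g_k$ be the restrictions to $M$ of the objective, the other monitor functions, and the inequality functions. Applying the adjoint equation to tangent vectors of $M$ eliminates the multiplier of the equality constraints and leaves
$$
\eta_1\,df+\sum_{i\ge2}\eta_i\,dp_i+\sum_k\sigma_k\,dg_k=0. \tag{5.2}
$$
Let $x_0$ be the initial point. For each $i$, a run imposes either $p_i=p_i(x_0)$ or $\eta_i=0$. For each $k$, it imposes
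$$
\sqrt{\sigma_k^2+g_k^2}-\sigma_k+g_k=\kappa_k,\qquad\kappa_k\in\{0,\ 2\max(g_k(x_0),0)\}. \tag{5.3}
$$
In the initial runs, $\eta_1$ is free. In the later runs, $\eta_1=1$ and one of these conditions is omitted.

We assume that each $dp_i$ and $dg_k$ vanishes only on a null set. We also assume that the solutions with $\eta_1=0$ of each initial run project to a null set in $M$. These solutions do not depend on $f$, and the method is designed so that they have dimension at most one.

**Corollary 5.2.** *Under these assumptions and those of Section 5.1, draw $x_0$ from any probability distribution on $M$ that does not depend on the objective. For every $\varepsilon>0$, there is a nonempty $C^2(X)$-open set of objectives for which, with probability greater than $1-\varepsilon$, no choice of index sets, orders, directions, and branch switches leads to a local minimizer. If $\chi=0$, the same holds with "KKT point" in place of "local minimizer".*

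*Proof.* Fix a run. Let $Y$ be the union of the zero sets of all $dp_i$, $dg_k$, $p_i-p_i(x_0)$, and $g_k-\kappa_k$. This set is thin. A run that imposes some condition $p_i=p_i(x_0)$ has no solution outside $Y$.

For any other run, each imposed condition (5.3) is solvable outside $Y$ exactly where $g_k<\kappa_k$, and there
$$
\sigma_k=-\frac{\kappa_k(\kappa_k-2g_k)}{2(\kappa_k-g_k)}.
$$
The terms of (5.2) whose multipliers are thus prescribed add up to a continuous one-form $\alpha$, defined on an open and closed subset of $M\setminus Y$.

In a later run, $df\in-\alpha+\mathbb R\,b$, where $b\neq0$ is the differential belonging to the omitted condition. In an initial run, we add the zeros of $\alpha$ to $Y$, which remains thin by assumption. Elsewhere $df\in\mathbb R\,\alpha$. Since $n\ge2$, these lines together with $\pi^{-1}(Y)$ form a thin subset of $J$ for $r=1$.

There are finitely many possible runs, and consecutive runs share a point. The algorithm is therefore contained in one stage with $A=\{x_0\}$.

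Now choose $f$ as in Theorem 5.1(c) with $n_0\le n_{\rm odd}$. Let $Z$ consist of all local minimizers and equally many points of odd index. If $\chi=0$, let $Z$ consist of all KKT points. Apply Theorem 4.1 with $N=1$, as in the proof of Theorem 5.1(b). A $C^2$-small perturbation of $f\circ\varphi$ creates no KKT point and preserves all indices. It also keeps the hidden points inside $\varphi^{-1}(K)$. ∎

If $M$ is a submanifold of a Euclidean space, this open set contains polynomials. Restarts from points computed along the way count as further stages. Any fixed number of them is covered by Theorem 5.1(b).

### 5.3. Unknown constraints

The stage in Theorem 5.1(a) uses global knowledge of $X$. Suppose instead that the constraint, too, is known only along the computed branches. Take $M=\mathbb R^n$ with $n\ge3$, and take $P=(f,G)$ with
$$
f(x)=x_n,\qquad G(x)=\big(1-b(|x|)\big)(|x|^2-1)+b(|x|)(x_1+8).
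$$
Here $b:\mathbb R\to[0,1]$ is smooth, vanishes outside $(2,6)$, is nondecreasing on $[2,3]$, and equals $1$ on $[3,5]$.

The feasible set $\{G\le0\}$ is the unit ball, and the problem is convex in a neighborhood of it. The only KKT point is $-e_n$, with optimal value $-1$. Fix a feasible point $x_*=t_*e_1$ with $0<t_*\le1$. Its objective value is $0$.

**Theorem 5.3.** *For every strategy and every $\varepsilon\in(0,1)$, there is a diffeomorphism $\varphi$, equal to the identity near $x_*$ and for $|x|\ge6$, with the following property. On the problem of minimizing $f\circ\varphi$ subject to $G\circ\varphi\le0$, with probability greater than $1-\varepsilon$, every feasible point found has objective value in $(-\varepsilon,\varepsilon)$. In particular, the unique KKT point is not found.*

*Proof.* On the segment $\{te_1:t_*\le t\le5\}$,
$$
\partial_1G=2t(1-b)+b+b'\,(t+9-t^2)>0 .
$$
Choose a connected open neighborhood $U$ of this segment on which $\partial_1G>0$, $|x_n|<\varepsilon$, and $|x|<6$. By (T1), a diffeomorphism supported in $U$ takes $5e_1$ to $x_*$. Let $B$ be the image of $\{|x|\le4\}$ under it.

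Then $x_*\notin B$ and $B\subset\{|x|<6\}$. The interior of $B$ contains
$$
K=\{|x|\le1,\ |x_n|\ge\varepsilon\}.
$$
Since $\partial B\subset\{|x|=4\}\cup U$, we have $\partial_1G>0$ on $\partial B$. Extend $\nabla G|_{\partial B}$ over $B$ with positive first component. The extension is everywhere independent of $\nabla f=e_n$, so $B$ is neutral. Apply Theorem 4.1. ∎

With $t_*=1$, the same construction hides both stationary points of the equality-constrained problem on the sphere $\{G\circ\varphi=0\}$.

Every problem in Theorem 5.3 is, near its feasible set, a convex program written in other coordinates. The geometric hypotheses of global convergence theorems such as those in [11, 22] therefore cannot be replaced by this property, whichever homotopy of the kind in Section 2 is used.

### 5.4. Objective values and multidimensional continuation

Return to $q=1$. Call a stage *extended* if $S$ is a thin subset of $\mathbb R\times J$ and (2.1) is replaced by $\{x:(f(x),jf(x))\in S\}$. By the dimension count in Section 2, this allows equations that involve the objective value and whose solution manifolds have any dimension up to $n-1$.

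Extended stages can do more than the degree predicts. Let $f$ be a Morse function on the torus $\mathbb R^2/\mathbb Z^2$, and let $A$ be the union of the two coordinate circles. Either the minimum of $f|_A$ occurs at a stationary point, or a downhill segment from it gives a point $a$ with $f(a)<\min_Af$. The level curve through $a$ avoids $A$. It either contains a stationary point or bounds a disc on which one of $\pm f$ has no boundary KKT point. In the latter case, Theorem 5.1(a) finds a stationary point in the disc. Four stages thus suffice, although $\chi=0$.

Local minimizers nevertheless remain out of reach.

**Theorem 5.4.** *Let $n\ge2$. Let $B$ be a ball in which the only critical point of $f$ is a nondegenerate local minimizer in $\operatorname{int}B$. For every strategy with $N$ extended stages and every $\varepsilon>0$, there is a smooth function, equal to $f$ outside $B$, that has only nondegenerate critical points and exactly one local minimizer in $B$, and on which this minimizer is found with probability less than $\varepsilon$.*

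*Proof.* Repeat the induction of Theorem 4.1 with functions $f_i$ in place of $P_i$. Replace property 1 by the requirement that $f_i$ be Morse on $B$, with exactly one local minimizer $p_i$ there, and that $p_i\in\operatorname{int}B_i$.

Choose Morse coordinates on a ball in $\operatorname{int}B_i$, so that $f_i=f_i(p_i)+|z|^2$ for $|z|\le R$. The Fubini argument, now in $\mathbb R\times J$, gives $(b,y,\beta)$ and $\delta$ with
$$
f_i(p_i)<b<f_i(p_i)+R^2 .
$$
It yields (4.1) for all objective values within $\delta$ of $b$.

Replace $|z|^2$ by $\lambda(|z|^2)$, where $\lambda'>0$, $\lambda(0)=b-f_i(p_i)$, and $\lambda(s)=s$ near $R^2$. The minimizer now has value $b$. Choose a connected open neighborhood $W$ of $p_i$ in the Morse chart on which all values differ from $b$ by less than $\delta$. Use (T3) to create critical points of indices $1$ and $2$ in $W$ while preserving this bound.

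By (T1), some ball $B'\subset W$ has $p_i$ and the new point of index $1$ in its interior and contains no other critical point. By (T2), it is neutral. Using $B'$ and the modified function, construct $\zeta$, $B_{i+1}$, $\psi$, and $\Gamma$ as before. Let $f_{i+1}$ be the modified function composed with $\zeta\circ\psi$.

Since $\zeta\circ\psi$ maps $\Delta$ onto $B'$, the values of $f_{i+1}$ on $\Gamma$ lie within $\delta$ of $b$. The solution set again misses $\Gamma$, and the rest of the proof is unchanged. ∎

## 6. Conclusions

The assumption in [16] that successive runs reach their targets cannot be secured by any rule for choosing initial points, orders, or branches. Nor can it be secured by passing to another strategy of the kind defined in Section 2. With known constraints, one classical homotopy already attains the best possible guarantee (5.1), and further stages, adaptivity, and randomization do not improve it. With unknown constraints, even a unique KKT point can be hidden.

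These are worst-case statements about exact continuation. The hard problems oscillate on small scales, and we have not estimated the size of their derivatives. The results do not cover systems that couple evaluations of the data at several points, or methods that integrate a descent flow.

The bound on the number of stages is essential. Newton homotopies started from a dense sequence of points eventually find every nondegenerate interior stationary point. Within the class considered here, a generally reliable automated search must therefore let the number of restarts grow with the problem. It would be useful to know how fast this number must grow in terms of the conditioning of the data.

## Appendix A. Essential lemmas

All norms of vectors and arrays are Euclidean. Write $j^kv=(\partial^\alpha v)_{1\le|\alpha|\le k}$. For $a\in\mathbb R^q$ and a unit vector $\ell\in\mathbb R^n$, let $a\otimes\ell^k$ be the array with entries $a\ell^\alpha$ for $|\alpha|=k$ and $0$ for $|\alpha|<k$. A *wall function* is a smooth function $\gamma:\mathbb R^n\to\mathbb R$ that tends to $+\infty$ at infinity.

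The first lemma is Moser's argument [18].

**Lemma A.1.** *Let $W\subset\mathbb R^n$ be open, and let $Q,v:W\to\mathbb R^q$ be smooth, with $v$ compactly supported. If $Q_t=Q+tv$ is a submersion for all $t\in[0,1]$, then $Q+v=Q\circ\psi$ for a diffeomorphism $\psi$ compactly supported in $W$.*

*Proof.* The vector field $w_t=-DQ_t^{\top}(DQ_tDQ_t^{\top})^{-1}v$ is smooth and supported in the support of $v$. Its flow $\psi_t$ satisfies
$$
\tfrac{d}{dt}(Q_t\circ\psi_t)=(v+DQ_t\,w_t)\circ\psi_t=0 .
$$
Take $\psi=\psi_1^{-1}$. ∎

The next lemma generalizes the construction of Section 3. For $k\ge2$, it is a simple form of the controlled approximation in [3]. For $k=1$, the point is that the constant $C$ does not depend on the wall.

**Lemma A.2.** *There is an absolute constant $C\ge1$ with the following property. Let $\gamma$ be a wall function, $W$ an open set containing $\gamma^{-1}(0)$, and $a:W\to\mathbb R^q$ a smooth map. Let $\ell$ be a unit vector, $k\ge1$, and $\delta>0$. Then there are a smooth map $v$, compactly supported in $W$, and a wall function $\tilde\gamma$ such that*

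*(i) $\tilde\gamma$ has the same sign as $\gamma$ outside $W$, so that $\tilde\gamma^{-1}(0)\subset W$;*

*(ii) $|j^kv-a\otimes\ell^k|<\delta$ on $\tilde\gamma^{-1}(0)$;*

*(iii) on $W$, $|Dv|\le C|a|+\delta$ if $k=1$, and $|Dv|\le\delta$ if $k\ge2$.*

*Proof.* Choose $\tau>0$ such that the compact set $\{|\gamma|\le\tau\}$ lies in $W$. Multiply $a$ by a cutoff with values in $[0,1]$ that equals $1$ on this set and has compact support in $W$. Call the result $\hat a$.

Take $I_j$, $c$, and $\theta$ as in (3.1). Let $s_j$ be smooth and $1$-periodic with $s_j^{(k)}=1$ off $I_j$. Such a function is obtained by taking $t^k/k!$ on the complementary arc and interpolating across $I_j$. Put $\rho_0=\theta(\gamma/\tau)$ and $\rho_1=1-\rho_0$, and define
$$
v=h^k\,\hat a\sum_{j=0}^1\rho_j\,s_j(\ell\cdot x/h),\qquad\tilde\gamma=\gamma-\tau\,c(\ell\cdot x/h).
$$
Since $|c|\le1$, the functions $\tilde\gamma$ and $\gamma$ have the same sign wherever $|\gamma|>\tau$. This gives (i). By the Leibniz rule,
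$$
j^kv=\Big(\sum_{j=0}^1\rho_j\,s_j^{(k)}(\ell\cdot x/h)\Big)\,\hat a\otimes\ell^k+O(h) \tag{A.1}
$$
uniformly as $h\to0$. For small $h$ this gives (iii), with $C=\max_j\sup|s_j'|$ for the functions chosen when $k=1$.

On $\tilde\gamma^{-1}(0)$, we have $\hat a=a$ and $\gamma/\tau=c(\ell\cdot x/h)$. If $\ell\cdot x/h\in I_0$, then $\rho_0=\theta(1)=0$. If $\ell\cdot x/h\in I_1$, then $\rho_1=1-\theta(-1)=0$. Thus $\rho_js_j^{(k)}=\rho_j$ everywhere on $\tilde\gamma^{-1}(0)$, and the sum in (A.1) equals $1$ there. This gives (ii). ∎

**Lemma A.3.** *Let $\Omega=\{R_1<|x|<R_2\}\subset\mathbb R^n$ with $R_1>0$, and let $q<n$. Let $P$ be a submersion near $\overline\Omega$ such that $DP|_{\overline\Omega}$ is null-homotopic as a map into the surjective $q\times n$ matrices. Let $\beta$ be a constant array of derivatives of orders $1,\dots,r$ whose first-order part is surjective.*

*For every $\delta>0$, there are a diffeomorphism $\psi$ compactly supported in $\Omega$ and a wall function $\gamma$, negative for $|x|\le R_1$ and positive for $|x|\ge R_2$, such that*
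$$
|j^r(P\circ\psi)-\beta|<\delta\quad\text{on }\gamma^{-1}(0).
$$

*Proof.* Call a pair $(Q,\gamma)$ *admissible* if $Q=P\circ\psi$ for a diffeomorphism $\psi$ compactly supported in $\Omega$, and $\gamma$ is a wall function with the stated signs. For such a pair, $DQ$ is surjective on $\overline\Omega$. The pair $(P,|x|^2-R_1R_2)$ is admissible.

Let $\beta^k$ be the truncation of $\beta$ to orders at most $k$. We prove by induction on $k$ that, for every $\delta>0$, some admissible pair satisfies $|j^kQ-\beta^k|<\delta$ on $\gamma^{-1}(0)$. For each $k$, we construct smooth fields of arrays $T_0,\dots,T_p$ on $\Omega$ with
$$
T_p=\beta^k,\qquad T_{i+1}-T_i=a_i\otimes\ell_i^k,
$$
together with admissible pairs $(Q_i,\gamma_i)$ such that
$$
|j^kQ_i-T_i|<\frac{(i+1)\delta}{p+1}\quad\text{on }\gamma_i^{-1}(0). \tag{A.2}
$$

*The fields for $k=1$.* The surjective matrices form a connected set because $q<n$. There is therefore a smooth homotopy from $DP$ to $\beta^1$ through fields of surjective matrices on $\overline\Omega$. Let $4\mu>0$ be a lower bound for their least singular values.

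Subdivide the homotopy into steps of uniform size at most $\mu/C$, and make each step by changing one column at a time. This gives fields $T_i$ with $T_0=DP$. Each has least singular value at least $3\mu$, each $\ell_i$ is a coordinate vector, and $C|a_i|\le\mu$. We may assume $\delta<\mu$. Take $(Q_0,\gamma_0)=(P,|x|^2-R_1R_2)$.

*The fields for $k\ge2$.* The vectors $(\ell^\alpha)_{|\alpha|=k}$ with $|\ell|=1$ span their ambient space, because a homogeneous polynomial that vanishes on the sphere is zero. Choose $\ell_0,\dots,\ell_{p-1}$ giving a basis.

Let $(Q_0,\gamma_0)$ satisfy the assertion for order $k-1$ with tolerance $\delta/(p+1)$. Let $T_0$ agree with $\beta$ below order $k$ and with the derivatives of $Q_0$ in order $k$. Expanding $\beta^k-T_0$ in the basis defines the smooth maps $a_i$.

*The passage from $i$ to $i+1$.* In both cases, (A.2) holds for $i=0$. Given $(Q_i,\gamma_i)$, let $W$ be the open subset of $\Omega$ on which the inequality in (A.2) holds. It contains $\gamma_i^{-1}(0)$.

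Apply Lemma A.2 to $\gamma_i$, $W$, $a_i$, and $\ell_i$, with tolerance at most $\delta/(p+1)$. If $k\ge2$, also take the tolerance below the least singular value of $DQ_i$ on $\overline\Omega$. Set $Q_{i+1}=Q_i+v$ and $\gamma_{i+1}=\tilde\gamma$. Properties (i) and (ii) give the required signs and the inequality (A.2) for $i+1$.

It remains to check admissibility. We claim that $Q_i+tv$ is a submersion on $W$ for $0\le t\le1$. For $k\ge2$, this follows from (iii) and the choice of tolerance. For $k=1$, the least singular value of $DQ_i$ on $W$ exceeds $3\mu-\delta>2\mu$, whereas $|Dv|\le\mu+\delta<2\mu$. By Lemma A.1, $(Q_{i+1},\gamma_{i+1})$ is admissible.

The pair $(Q_p,\gamma_p)$ proves the assertion for order $k$, and the case $k=r$ is the lemma. ∎
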